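# On the Limits of the Tapia Indicators for Analytic Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For monotone linear complementarity problems the Tapia indicators tend to 0, 1/2 or 1. We determine what replaces this list when the map is real analytic and monotone on the nonnegative orthant. The iterates are assumed to be bounded and to lie in a wide neighborhood of the central path, with a gap that tends to zero and an infeasibility of at most the same order. No strict complementarity, uniqueness or second-order condition is imposed. The full-step indicators, computed with a vanishing centering parameter, then converge to rational limits that depend only on the problem and identify the optimal partition. Every rational number in $[0,1]$ occurs, already for quadratic maps. For the optimality conditions of an analytic convex program, however, the indicator of a multiplier can only tend to $0$ or to the reciprocal of an integer. For polynomial programs we find exactly which integers occur in each degree and dimension.

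**Keywords:** Interior-point methods, Tapia indicators, Nonlinear complementarity, Degeneracy.

**Abbreviated Title:** Limits of the Tapia Indicators.

**AMS subject classifications:** 90C33, 90C51, 90C25, 32B20

## 1 Introduction

Our subject is the nonlinear complementarity problem

$$\text{Find } (x,y)\in\mathbf R^n\times\mathbf R^n \text{ such that } y=f(x),\quad (x,y)\ge 0,\quad x^Ty=0. \tag{1.1}$$

Throughout, $f$ is real analytic on an open set containing $\mathbf R^n_+$, and it is monotone on $\mathbf R^n_+$:

$$(x-x')^T(f(x)-f(x'))\ge 0\quad\text{for all } x,x'\ge 0.$$

Let $\mathcal S$ be the solution set, assumed nonempty. The optimal partition consists of the sets

$$\begin{aligned}
\mathcal B&=\{i: x_i^*>0 \text{ for some } (x^*,y^*)\in\mathcal S\},\\
\mathcal N&=\{i: y_i^*>0 \text{ for some } (x^*,y^*)\in\mathcal S\},\\
\mathcal J&=\{1,\dots,n\}\setminus(\mathcal B\cup\mathcal N).
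\end{aligned}$$

The Tapia indicator [18] of a variable is its value after a Newton step divided by its current value. El-Bakry, Tapia and Zhang [5] showed that in linear programming it tends to 1 or 0. Using estimates of Monteiro and Wright [14], they then proved [4] that for monotone affine $f$ a third limit, $1/2$, appears on $\mathcal J$. Sturm [17] gave error bounds for indicators of this type. Stoer and Wechs [16] showed that interior-point paths of sufficient linear problems are analytic in the square root of the barrier parameter. Square-root behavior is also known for nonlinear programs that satisfy a constraint qualification and a second-order sufficient condition, see Wright and Orban [20]. A different approach to identification, based on error bounds, is due to Facchinei, Fischer and Kanzow [6].

The theory in [4] is linear, but its numerical example has a cubic constraint, and the limit $1/2$ is observed there as well. This raises a question. If the problem is nonlinear and nothing is assumed about the regularity of its solutions, do the indicators still converge, and which numbers can be their limits?

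We answer this for bounded, well-centered iterates whose gap tends to zero and whose infeasibility is at most proportional to the gap. The indicators use the full Newton step and a vanishing centering parameter. Theorem 3.1 shows that they converge, that the limits depend only on $f$, and that $\mathcal J$ is exactly the set of indices whose limits lie strictly between 0 and 1. The possible limits are as follows, and each list is exact.

| Class of analytic problems | Possible limits |
|---|---|
| $f$ monotone on $\mathbf R^n_+$ | all rationals in $[0,1]$ (quadratic $f$ suffices) |
| $f$ monotone on an open set containing $\mathbf R^n_+$ | $0$, $1$, and $1/\ell$, $1-1/\ell$ with $\ell$ even |
| convex programs (multipliers) | $0$ and $1,\frac12,\frac13,\frac14,\dots$ |
| convex quadratically constrained quadratic programs in $p$ variables (multipliers) | $0$ and $1,\frac12,\frac14,\dots,2^{-p}$ |

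Thus, in an analytic convex program, a constraint that is active at all solutions has an integer multiplicity $N$. The indicator of its slack tends to $1-1/N$, which is the rate of Newton's method at a scalar root of multiplicity $N$. A limit such as $2/5$ is impossible for these programs, although it occurs for a quadratic monotone problem in four variables.

Several earlier ideas enter the proofs. Curve selection and related tools were used to prove convergence of central paths by Halická, de Klerk and Roos [10] and by Graña Drummond and Peterzil [8]. Fractional power expansions of semidefinite central paths are studied in [1] and, for families of weighted paths, in [13]. The rationality of the exponents along a single path is therefore to be expected. What we add is the convergence of the Newton indicators throughout a neighborhood, and the classification of their limits. Schulz [15] showed that a single convex function of finite type has a weighted homogeneous principal part with reciprocal even weights, and Lemma 3.2 is a version of this fact along a curve. Powers of the degree are familiar from error bounds for convex quadratic and polynomial systems [19, 3]. Those bounds estimate the distance to the solution set, whereas we need the exact order of each slack and multiplier.

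Section 2 fixes the assumptions and recalls the results that we use. Section 3 proves convergence and the restrictions on the limits. The examples in Section 4 show that all listed values occur and that infinite differentiability cannot replace analyticity. Section 5 concludes.

## 2 The Iterates and the Indicators

We write $X=\mathrm{diag}(x)$ and $Y=\mathrm{diag}(y)$. The vector of ones is $e$, the $i$th unit vector is $e_i$, and norms are Euclidean. For $(x,y)>0$ put

$$\mu=\frac{x^Ty}{n},\qquad r=y-f(x).$$

The notation $A\asymp B$ means that $A/B$ stays between two positive constants as $\mu\to0$.

The primal-dual Newton direction with centering parameter $\sigma\in[0,1]$ solves

$$f'(x)\Delta x-\Delta y=r,\qquad Y\Delta x+X\Delta y=\sigma\mu e-XYe. \tag{2.1}$$

This system is nonsingular because $f'(x)$ is positive semidefinite.

**The Tapia indicators:**

$$T(x_i)=\frac{x_i+\Delta x_i}{x_i},\qquad T(y_i)=\frac{y_i+\Delta y_i}{y_i}.$$

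**The primal-dual indicator:** the quotient $x_i/y_i$.

Apart from absolute values, which do not affect our results, these Tapia indicators are the full-step indicators of [4, Section 3]. By (2.1),

$$T(x_i)+T(y_i)=1+\frac{\sigma\mu}{x_iy_i}. \tag{2.2}$$

We call a sequence of positive pairs $(x^k,y^k)$ *admissible* if there are constants $\gamma,\Gamma>0$ such that

(A1) $\mu^k\to0$;

(A2) $x_i^ky_i^k\ge\gamma\mu^k$ for all $i$;

(A3) $\|r^k\|\le\Gamma\mu^k$;

(A4) $\|x^k\|\le\Gamma$.

Conditions (A1) and (A2) are those of [4], and (A3) replaces feasibility. Conditions such as (A2) and (A3) are enforced by infeasible path-following methods, see for example Wright and Ralph [21].

If there is a strictly feasible pair $(\bar x,\bar y)$, then boundedness follows from (A1) and (A3), since monotonicity gives

$$x^T(\bar y+r)\le n\mu+\bar x^T(\bar y+r).$$

Admissible sequences exist whenever (1.1) has a solution $(x^*,y^*)$. Indeed, the problem with map $f+\mu e$ is then strictly feasible, so it has a central point with $XYe=\mu e$ [11]. At that point $r=\mu e$, and monotonicity gives $e^Tx\le e^Tx^*+n$.

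We do not prescribe how the sequence is generated. In particular, the parameter $\sigma^k$ in the indicator need not be the one used to move. One may always take $\sigma^k=0$, at the cost of one more solve with the same matrix.

For comparison, here is the linear result. Our proofs do not use it.

**Proposition 2.1 (El-Bakry, Tapia and Zhang [4])** *Let $f$ be affine and monotone. Suppose that the feasible primal-dual Newton method generates iterates satisfying (A1) and (A2), with $\sigma^k\to0$ and with steplengths converging to a number in $(0,1]$. Then $T(x_i^k)$ tends to $1$ on $\mathcal B$, to $1/2$ on $\mathcal J$, and to $0$ on $\mathcal N$.*

A set is *semianalytic* if it is locally a finite union of sets defined by finitely many analytic equations and inequalities. We need the following classical facts, see [12, 2].

**Proposition 2.2** *Let $E$ be a bounded semianalytic set, with closure $\bar E$.*

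1. *(Curve selection.) For each $z^*\in\bar E$ there is an analytic curve $z(t)$, $|t|<\varepsilon$, with $z(0)=z^*$ and $z(t)\in E$ for $t>0$.*
2. *(Łojasiewicz inequality.) Let $\psi_1,\psi_2$ be polynomials such that every zero of $\psi_1$ in $\bar E$ is a zero of $\psi_2$. Then $|\psi_2|\le C|\psi_1|^\theta$ on $\bar E$ for some $C,\theta>0$.*

## 3 Convergence and the Possible Limits

Let $\mathcal W=\mathcal W(\gamma,\Gamma)$ be the set of positive pairs that have $\mu\le1$ and satisfy the inequalities in (A2)–(A4). This set is bounded, since $y=f(x)+r$. We begin with two standard consequences of monotonicity. The first uses the argument of Güler and Ye [9].

**Lemma 3.1** *There is a constant $C$, depending only on $n,\gamma,\Gamma$, with the following properties.*

1. *If $(x,y)$ and $(x',y')$ belong to $\mathcal W$ and have the same $\mu$, then $x_i\le Cx_i'$ for all $i$.*
2. *If $(x,y)\in\mathcal W$, $f'(x)\delta x-\delta y=\rho_1$ and $Y\delta x+X\delta y=\rho_2$, then*
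$$\|X^{-1}\delta x\|\le C(\|\rho_1\|+\|\rho_2\|)/\mu .$$

**Proof:** Monotonicity gives

$$0\le (x-x')^T(y-r-y'+r')\le 2n\mu-x^Ty'-x'^Ty+4\Gamma^2\mu .$$

Hence $x_iy_i'\le(2n+4\Gamma^2)\mu$. Dividing by $x_i'y_i'\ge\gamma\mu$ proves the first statement.

For the second, $\xi=X^{-1}\delta x$ satisfies

$$(XY+Xf'(x)X)\xi=\rho_2+X\rho_1. \tag{3.1}$$

Taking the inner product with $\xi$ yields $\gamma\mu\|\xi\|\le\|\rho_2\|+\Gamma\|\rho_1\|$. ∎

**Theorem 3.1** *Let $f$ be analytic on an open set containing $\mathbf R^n_+$ and monotone on $\mathbf R^n_+$, and let $\mathcal S\neq\emptyset$. There are rational numbers $a_1,\dots,a_n\in[0,1]$, depending only on $f$, such that every admissible sequence satisfies*

$$x_i^k\asymp(\mu^k)^{a_i},\qquad y_i^k\asymp(\mu^k)^{1-a_i}. \tag{3.2}$$

*For each such sequence there are $C,\theta>0$ such that, for all large $k$,*

$$|T(x_i^k)-(1-a_i)|+|T(y_i^k)-a_i|\le C\big((\mu^k)^\theta+\sigma^k\big). \tag{3.3}$$

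*Moreover,*

$$\mathcal B=\{i:a_i=0\},\qquad \mathcal J=\{i:0<a_i<1\},\qquad \mathcal N=\{i:a_i=1\}. \tag{3.4}$$

**Proof:** Fix an admissible sequence. Its tail lies in some $\mathcal W$. Let

$$E=\{(x,y,\xi): (x,y)\in\mathcal W,\ (XY+Xf'(x)X)\xi=-Xf(x)\}.$$

By (3.1), the component $\xi$ is $X^{-1}\Delta x$ for $\sigma=0$. The set $E$ is bounded by Lemma 3.1. It is semianalytic, because the functions defining it are analytic near $\bar E$ once the norms are squared. By (A1), $\bar E$ contains a point with $\mu=0$.

Let $(x^*,y^*,\xi^*)$ be any such point, and select an analytic curve $(x(t),y(t),\xi(t))$ that starts there and lies in $E$ for $t>0$. After an analytic change of parameter we may assume $\mu=t^m$ for an integer $m\ge1$. Since $\gamma\le x_iy_i/\mu\le n$ and $\|r\|\le\Gamma\mu$, there are rationals $a_i\in[0,1]$ such that

$$x_i=t^{ma_i}\hat x_i(t),\qquad y_i=t^{m(1-a_i)}\hat y_i(t),\qquad r=t^m\hat r(t). \tag{3.5}$$

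Here $\hat x,\hat y,\hat r$ are analytic and $\hat x(0),\hat y(0)>0$.

Every pair in $\mathcal W$ with small $\mu$ has the same $\mu$ as a point of this curve. Lemma 3.1 therefore gives $x_i\asymp\mu^{a_i}$, and hence $y_i\asymp\mu^{1-a_i}$, throughout $\mathcal W$. This proves (3.2). It also shows that $a=(a_1,\dots,a_n)$ is independent of the point and the curve selected. Any two sets $\mathcal W(\gamma,\Gamma)$ lie in a third, so $a$ depends only on $f$.

Along the curve, put $\delta x=-(t/m)\dot x$ and $\delta y=-(t/m)\dot y$. By (3.5),

$$X^{-1}\delta x=-a+O(t),\qquad Y^{-1}\delta y=-(e-a)+O(t),$$

and

$$f'(x)\delta x-\delta y=\frac tm\dot r=r+O(t\mu),\qquad Y\delta x+X\delta y=-XYe+O(t\mu).$$

Subtract (2.1) with $\sigma=0$ and apply Lemma 3.1. The result is $\xi(t)=-a+O(t)$, so $\xi^*=-a$.

Thus $\|\xi+a\|^2$ vanishes at every point of $\bar E$ where $\mu$ vanishes. The Łojasiewicz inequality gives $\|\xi+a\|\le C\mu^\theta$ on $E$. By Lemma 3.1, restoring the term $\sigma\mu e$ changes $X^{-1}\Delta x$ by $O(\sigma)$. Together with (2.2), this proves (3.3).

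Finally, $(x^*,y^*)\in\mathcal S$. By (3.5), $a_i=0$ implies $i\in\mathcal B$, and $a_i=1$ implies $i\in\mathcal N$. Conversely, for any $(\bar x,\bar y)\in\mathcal S$, monotonicity gives

$$\bar x^Ty+\bar y^Tx\le n\mu-(x-\bar x)^Tr=O(\mu).$$

If $i\in\mathcal B$, then $y_i=O(\mu)$ and so $a_i=0$. If $i\in\mathcal N$, then $x_i=O(\mu)$ and so $a_i=1$. ∎

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, consider an admissible sequence with $\sigma^k\to0$. The limits of the Tapia indicators determine $\mathcal B$, $\mathcal J$ and $\mathcal N$. The primal-dual indicator tends to $\infty$ if $a_i<1/2$ and to $0$ if $a_i>1/2$. Its limit therefore fails to distinguish an index of $\mathcal J$ with $a_i\ne1/2$ from an index of $\mathcal B\cup\mathcal N$.*

**Proof:** Use (3.3), (3.4) and $x_i^k/y_i^k\asymp(\mu^k)^{2a_i-1}$. ∎

It remains to find which exponents are possible. From now on we work on one curve of the form (3.5), with $\mu=t^m$, and $k$ no longer counts iterations. We first introduce coordinates adapted to a curve.

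Let $z(t)$ be a nonconstant analytic curve with $z(0)=z^*$. Go through the Taylor coefficients of $z(t)-z^*$ in order, and keep those that are not in the span of their predecessors. This gives independent vectors $w_1,\dots,w_\nu$ and rationals $0<c_1<\dots<c_\nu$ such that

$$z(t)=z^*+A_\mu\phi(t),\qquad A_\mu\zeta=\sum_{k=1}^\nu\mu^{c_k}\zeta_kw_k,\qquad \phi(t)\to e. \tag{3.6}$$

Since the $c_k$ are distinct, we have two facts.

(F1) If $L$ is linear and $k$ is the first index with $L(w_k)\ne0$, then $L(z(t)-z^*)=(L(w_k)+o(1))\mu^{c_k}$.

(F2) The points $\tau^c=(\tau^{c_1},\dots,\tau^{c_\nu})$, $\tau>0$, lie in no affine hyperplane.

If $h$ is analytic near $z^*$, then $h(z^*+A_\mu\zeta)$ is analytic in $(t,\zeta)$. If this function vanishes identically, we give $h$ the *order* $\beta=\infty$. Otherwise its first nonzero term in $t$ gives

$$\mu^{-\beta}h(z^*+A_\mu\zeta)\to P(\zeta). \tag{3.7}$$

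The convergence is locally uniform in $\zeta$, together with first derivatives. The *leading form* $P$ is a nonzero polynomial, and each of its monomials $\zeta^\alpha$ satisfies $c^T\alpha=\beta$.

**Lemma 3.2** *Suppose that $z(t)>0$ for $t>0$. Let $h$ be analytic near $z^*$ and convex on the nonnegative orthant, with $h(z^*)=0$, $\nabla h(z^*)=0$ and finite order $\beta$. Then:*

1. *$e^T\nabla P(e)-P(e)>0$.*
2. *If $\partial_kP\not\equiv0$, then $\beta/c_k$ is an integer $\ell\ge2$. It equals the order of vanishing of $\tau\mapsto h(z^*+\tau w_k)$ at $0$.*

**Proof:** If $z_i^*=0$, then by (F1) the first nonzero number among $(w_1)_i,\dots,(w_\nu)_i$ is positive. So for fixed $\zeta>0$ we have $z^*+A_\mu\zeta>0$ for small $\mu$. Since $h$ is convex and nonnegative on the orthant, (3.7) shows that $P$ is convex and nonnegative on $\mathbf R^\nu_+$. Also, $P$ has no constant or linear terms.

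The function $\psi(\tau)=P(\tau e)$ is convex on $[0,1]$, with $\psi(0)=\psi'(0)=0$. Hence $\psi'(1)-\psi(1)\ge0$, and equality forces $\psi=0$ on $[0,1]$. In that case $P(\tau^c)=\tau^\beta P(e)=0$ for all $\tau>0$. Then $P$ vanishes on the convex hull of these points, which has interior by (F2). This contradicts $P\not\equiv0$ and proves the first statement.

Suppose next that $P(\tau e_k)\equiv0$. For $\zeta\ge0$ and $\tau\ge0$,

$$0\le P(\zeta+\tau e_k)\le\tfrac12P(2\zeta)+\tfrac12P(2\tau e_k)=\tfrac12P(2\zeta).$$

A polynomial that is bounded on a half-line is constant, so $\partial_kP\equiv0$. Thus, if $\partial_kP\not\equiv0$, then $P$ contains a pure power $\zeta_k^\ell$, with $\ell\ge2$ and $\ell c_k=\beta$. By the minimality of $\beta$, no lower power occurs in $h(z^*+\tau w_k)$. ∎

Now consider the program

$$\text{minimize } g_0(u)\quad\text{subject to}\quad g_j(u)\le0\ \ (j=1,\dots,q),\quad u\in\mathbf R^p_+, \tag{3.8}$$

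where all $g_j$ are analytic on an open set containing $\mathbf R^p_+$ and convex on $\mathbf R^p_+$. Its optimality conditions have the form (1.1), with $x=(u,\lambda)$, $y=(v,s)$ and

$$f(u,\lambda)=\Big(\nabla g_0(u)+\sum_{j=1}^q\lambda_j\nabla g_j(u),\ -g_1(u),\dots,-g_q(u)\Big).$$

This map is monotone on the orthant. To treat the bounds like the other constraints, put $g_{q+i}(u)=-u_i$, $s_{q+i}=u_i$ and $\lambda_{q+i}=v_i$.

**Theorem 3.2** *Consider an admissible sequence for the optimality conditions of (3.8), with $\sigma\to0$. For each of the $q+p$ constraints,*

$$T(\lambda_j)\to b_j,\qquad T(s_j)\to1-b_j,$$

*where $b_j=0$ or $b_j=1/N_j$. The integer $N_j$ is a product, possibly empty, of at most $p$ integers $\ell\ge2$. These factors can be chosen so that:*

1. *if all the $g_j$ are polynomials of degree at most $d$, every factor is at most $d$;*
2. *if all the $g_j$ are convex on an open convex set containing $\mathbf R^p_+$, every factor is even.*

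**Proof:** By Theorem 3.1 the limits exist, and on the curve (3.5) we have $s_j\asymp\mu^{b_j}$ and $\lambda_j\asymp\mu^{1-b_j}$. Put $\lambda_0=1$ and $b_0=1$. Condition (A3) reads

$$\sum_{j\ge0}\lambda_j\nabla g_j(u)=O(\mu),\qquad g_j(u)+s_j=O(\mu)\quad(j\ge1). \tag{3.9}$$

Let $(u^*,\lambda^*)$ be the value at $t=0$. Suppose that some constraint has an exponent $b\in(0,1)$. By (3.9) the curve $u(t)$ is then nonconstant, and we apply (3.6) to it. For $j\ge0$ write

$$g_j(u)=g_j(u^*)+L_j(u-u^*)+h_j(u),\qquad L_j(w)=\nabla g_j(u^*)^Tw .$$

Let $\beta_j$ be the order of $h_j$, and let $P_j$ be its leading form when $\beta_j<\infty$. We shall show that $b=b_j/\ell$ for some $j\ge0$ and some integer $\ell\ge2$.

*Step 1: $\beta_j\ge b_j$ for all $j\ge0$.* By convexity,

$$D_j:=g_j(u^*)-g_j(u)+\nabla g_j(u)^T(u-u^*)=\nabla h_j(u)^T(u-u^*)-h_j(u)\ge0 .$$

The convex function $g_0+\sum_{j\ge1}\lambda_j^*g_j$ has gradient zero and value $g_0(u^*)$ at $u^*$. Hence

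$$g_0(u^*)-g_0(u)\le\sum_{j\ge1}\lambda_j^*g_j(u)\le O(\mu).$$

For $j\ge1$ we have $\lambda_jg_j(u^*)\le0$ and $-\lambda_jg_j(u)=O(\mu)$. With (3.9), these estimates give

$$\sum_{j\ge0}\lambda_jD_j\le O(\mu).$$

All terms are nonnegative, so $D_j=O(\mu^{b_j})$. On the other hand, if $\beta_j<\infty$, then (3.6) and (3.7) give

$$D_j=\mu^{\beta_j}\big(e^T\nabla P_j(e)-P_j(e)+o(1)\big).$$

The constant is positive by Lemma 3.2. Therefore $\beta_j\ge b_j$.

*Step 2: the linear parts.* If $j\ge1$ and $b_j>0$, then $g_j(u^*)=0$, and

$$L_j(u-u^*)=-s_j-h_j(u)+O(\mu),\qquad 0\le h_j(u)=O(\mu^{b_j}). \tag{3.10}$$

By (F1),

$$L_j(w_k)=0\quad\text{whenever } c_k<b_j. \tag{3.11}$$

This holds for $j=0$ as well, since $L_0=-\sum_{j\ge1}\lambda_j^*L_j$ and $\lambda_j^*>0$ only when $b_j=1$.

If $b_j=b$, then (3.10) gives $-L_j(u-u^*)\asymp\mu^b$. So there is an index $k$ with $c_k=b$, and

$$L_j(w_k)<0\quad\text{for every } j \text{ with } b_j=b. \tag{3.12}$$

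*Step 3: stationarity in the direction $w_k$.* Take the inner product of the first relation in (3.9) with $\mu^{b-1}w_k$. This gives

$$\sum_{j\ge0}\lambda_j\mu^{b-1}L_j(w_k)+\sum_{j:\,\beta_j<\infty}\lambda_j\mu^{\beta_j-1}\big(\partial_kP_j(e)+o(1)\big)=O(\mu^b).$$

In the first sum, the terms with $b_j>b$ vanish by (3.11), and those with $b_j<b$ tend to zero. By (3.12), the remaining terms have negative limits, and there is at least one of them. So the second sum cannot tend to zero.

Since $\lambda_j\mu^{\beta_j-1}\asymp\mu^{\beta_j-b_j}$, Step 1 shows that some $j\ge0$ has $\beta_j=b_j$ and $\partial_kP_j(e)\ne0$. By Lemma 3.2,

$$b=b_j/\ell,$$

where $\ell\ge2$ is the order of vanishing of $h_j$ along a line through $u^*$. If $g_j$ is a polynomial of degree at most $d$, then $\ell\le d$. If $g_j$ is convex on a full neighborhood of $u^*$, then $h_j\ge0$ there, so $\ell$ is even.

If $b_j<1$, repeat the argument with $b_j$ in place of $b$. The exponents below 1 met in this way increase strictly, and by Step 2 they belong to $\{c_1,\dots,c_\nu\}$. We therefore reach the exponent 1 after at most $\nu\le p$ repetitions. ∎

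**Remarks:**

- In Theorem 3.2 no multiplier indicator has a limit in $(1/2,1)$. The fixed test $T(\lambda_j)>3/4$ therefore eventually selects exactly the constraints that have a positive multiplier at some solution. By Example 4.1, no fixed threshold identifies $\mathcal N$ for all quadratic monotone problems.
- For a convex quadratic objective and convex quadratic constraints, every factor equals 2.

The map of a convex program is generally monotone only where the multipliers are nonnegative. Monotonicity on both sides of the boundary leads to a different restriction.

**Theorem 3.3** *In Theorem 3.1, suppose that $f$ is monotone on an open set containing $\mathbf R^n_+$. Then for each $i\in\mathcal J$ there is an even integer $\ell\ge2$ such that*

$$a_i=\frac1\ell\quad\text{or}\quad a_i=1-\frac1\ell .$$

*If $f$ is a polynomial map of degree at most $d$, where $d\ge1$, then $\ell\le d+1$.*

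**Proof:** Let $i\in\mathcal J$. The curve $x(t)$ in (3.5) is nonconstant, and we apply (3.6) to it. Let $K$ be the skew-symmetric part of $f'(x^*)$, and put

$$R(x)=f(x)-y^*-K(x-x^*).$$

The map $R$ is monotone on a ball around $x^*$, it vanishes at $x^*$, and $R'(x^*)$ is symmetric.

Suppose first that $A_\mu^TR(x^*+A_\mu\zeta)$ is not identically zero. Its first nonzero term in $t$ gives

$$\mu^{-\beta}A_\mu^TR(x^*+A_\mu\zeta)\to Q(\zeta).$$

Here $Q$ is a nonzero polynomial map, monotone on all of $\mathbf R^\nu$, with $Q(0)=0$ and $Q'(0)$ symmetric. Each monomial $\zeta^\alpha$ of $Q_k$ satisfies $c^T\alpha+c_k=\beta$. We claim that, for $\eta\in\mathbf R^\nu$,

$$\eta^TQ(\tau\eta)=0\ \text{ for all }\tau\quad\Longrightarrow\quad\eta^TQ\equiv0. \tag{3.13}$$

Under the premise, monotonicity between $\tau\eta$ and $\zeta$ gives

$$\tau\,\eta^TQ(\zeta)+\zeta^TQ(\tau\eta)\le\zeta^TQ(\zeta)\quad\text{for all }\tau,\zeta.$$

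If $Q(\tau\eta)$ had degree at least 2 in $\tau$, taking $\zeta$ equal to its leading coefficient and letting $\tau\to\infty$ would violate this. Hence $Q(\tau\eta)=\tau Q'(0)\eta$, and the inequality forces $\eta^TQ(\zeta)=-\zeta^TQ'(0)\eta$. Differentiating at $\zeta=0$ and using symmetry gives $Q'(0)\eta=0$. This proves (3.13).

Next, $e^TQ(e)>0$. Otherwise $\eta^TQ(\eta)=0$ at every point $\eta$ of the curve in (F2). The nondecreasing polynomial $\tau\mapsto\eta^TQ(\tau\eta)$ would vanish at 0 and 1, and hence identically. Then (3.13) and (F2) would give $Q\equiv0$. Since

$$\mu^\beta\big(e^TQ(e)+o(1)\big)=(x-x^*)^T(f(x)-y^*)\le n\mu-(x-x^*)^Tr=O(\mu),$$

we conclude that $\beta\ge1$.

Put $\pi_k=Q_k(e)$ if $\beta=1$. Put $\pi_k=0$ if $\beta>1$ or if $A_\mu^TR(x^*+A_\mu\zeta)\equiv0$. In every case,

$$\mu^{c_k-1}w_k^TR(x)\to\pi_k .$$

Now let $k$ be any index with $c_k<1$. By (F1), $(w_k)_j=0$ when $a_j>c_k$, and $(w_k)_j>0$ when $a_j=c_k$. In particular $w_k^Ty^*=0$. By (3.5),

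$$\mu^{c_k-1}w_k^T(y-y^*)\to\omega_k\ge0,$$

with $\omega_k>0$ if $c_k$ is one of the $a_j$. Using $y-y^*=K(x-x^*)+R(x)+r$, we obtain

$$\sum_{l}\mu^{c_k+c_l-1}\phi_l(t)\,w_k^TKw_l\to\omega_k-\pi_k .$$

The exponents in this sum are distinct, so the terms with negative exponent must vanish. Therefore

$$\omega_k=\pi_k+w_k^TKw_{k'}, \tag{3.14}$$

where $k'$ is the index with $c_{k'}=1-c_k$. The last term is absent if there is no such index.

By (F1) we may choose $k$ with $c_k=a_i$, and then $\omega_k>0$. If $k'$ does not exist, (3.14) gives $\pi_k>0$. If it does, we add (3.14) for $k$ and $k'$. The skew terms cancel, leaving $\pi_k+\pi_{k'}>0$. In both cases $\beta=1$, and $Q_l\not\equiv0$ for an index $l$ with $c_l\in\{a_i,1-a_i\}$.

By (3.13), $Q_l(\tau e_l)$ is then a nonzero multiple of $\tau^{\ell-1}$, where $\ell c_l=1$. This function is nondecreasing on $\mathbf R$ and vanishes at 0, so $\ell$ is even. In the polynomial case, $\ell-1\le d$. ∎

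For affine $f$ only $\ell=2$ remains, and we recover the three limits of Proposition 2.1.

## 4 Examples

In the first three examples we exhibit a bounded feasible curve on which every product $x_iy_i$ is a positive constant times $\mu$. By Theorem 3.1, the exponents of this curve determine the limits along all admissible sequences with $\sigma\to0$.

**Example 4.1 (every rational number occurs).** Fix $m\ge2$ and let $n=m-1$. We construct a monotone map of degree at most two with

$$a_i=i/m,\qquad i=1,\dots,m-1.$$

Put $\kappa_j=\gcd(j,m)$ and

$$G(x)=\sum_{1\le j<m/2}\kappa_j\big(2x_jx_{m-2j}\,e_j-x_j^2\,e_{m-2j}\big).$$

This map is monotone on the orthant, because

$$\eta^TG'(x)\eta=2\sum_{1\le j<m/2}\kappa_jx_{m-2j}\eta_j^2\ge0\quad\text{for }x\ge0.$$

Let $\rho=G(e)$. We claim that $\rho_i+\rho_{m-i}>0$ for $i<m/2$. This sum equals $2\kappa_i$ minus the numbers $\kappa_j$ for those $j\in\{i/2,(m-i)/2\}$ that are integers. Each such $\kappa_j$ divides $i$ and $m$, so it is at most $\kappa_i$. If two of them were equal to $\kappa_i$, then $2\kappa_i$ would divide $i$ and $m-i$, and hence $\kappa_i$. The claim follows.

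Define

$$f_i(x)=G_i(x)+\tfrac12(\rho_{m-i}-\rho_i)\,x_{m-i}\quad(i\ne m/2).$$

If $m$ is even, also define $f_{m/2}(x)=G_{m/2}(x)+(1-\rho_{m/2})x_{m/2}$, and note that $\rho_{m/2}\le0$. We have added to $G$ a skew-symmetric linear map and a nonnegative diagonal term. So $f$ is monotone on the orthant, and $f(e)>0$.

On the curve $x_i=t^i$ we have $f_i(x)=t^{m-i}f_i(e)$. Hence $\mu\asymp t^m$ and $a_i=i/m$.

For $m=5$, after multiplication by 2, the map is

$$f(x)=\big(4x_1x_3-2x_2^2-x_4,\ \ 4x_1x_2-3x_3,\ \ 3x_2-2x_1^2,\ \ x_1\big).$$

The symmetric part of its Jacobian is $\mathrm{diag}(4x_3,4x_1,0,0)$. Its central path is $x=(t,t^2,t^3,t^4)$, $y=(t^4,t^3,t^2,t)$. The indicators $T(x_i)$ tend to $4/5$, $3/5$, $2/5$ and $1/5$.

**Example 4.2 (Theorem 3.2 is sharp).** Let $\ell_1,\dots,\ell_p$ be positive integers. We use a chain of constraints of a kind familiar from error bounds [3]:

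$$\text{minimize } u_1^{\ell_1}\quad\text{subject to}\quad u_{i+1}^{\ell_{i+1}}-2u_i\le0\ \ (i=1,\dots,p-1),\quad u\ge0.$$

Put $N_i=\ell_1\cdots\ell_i$, $u_i=t^{1/N_i}$ and $\lambda_i=3^{-i}t^{1-1/N_i}$ for $i<p$, and put $u_p=t^{1/N_p}$. Then $s_i=t^{1/N_i}$ for $i<p$. The multipliers of the bounds are

$$v_i=3^{-i}(3\ell_i-2)\,t^{1-1/N_i}\quad(i<p),\qquad v_p=3^{1-p}\ell_p\,t^{1-1/N_p}.$$

All complementary products are positive multiples of $t$, so

$$T(v_p)\to\frac1{\ell_1\cdots\ell_p}.$$

The data have degree at most $\max_i\ell_i$. They are convex on all of $\mathbf R^p$ if each $\ell_i$ is 1 or even. The limit 0 is obtained by adding the constraint $-1\le0$. Thus every value allowed by Theorem 3.2 occurs, for the given degree and dimension.

**Example 4.3 (Theorem 3.3 is sharp).** For even $\ell$, the map

$$f(x)=(2x_1^{\ell-1}-x_2,\ x_1)$$

is monotone on $\mathbf R^2$. The curve $x=(t,t^{\ell-1})$, $y=(t^{\ell-1},t)$ gives $a=(1/\ell,\,1-1/\ell)$.

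**Example 4.4 (comparison of indicators).** Let $n=1$ and $f(x)=x^3+x^5$, so that $\mathcal J=\{1\}$. At a feasible point, with $\sigma=0$,

$$T(x)=\frac{3+5x^2}{4+6x^2},\qquad \frac xy=\frac1{x^2+x^4}.$$

Table 1 lists values of these formulas. The Tapia indicators approach $3/4$ and $1/4$ and reveal the degeneracy. The primal-dual indicator diverges, as it would if $x$ had a positive limit.

| $x$ | $y$ | $T(x)$ | $T(y)$ | $x/y$ |
|---|---|---|---|---|
| 1 | 2.00e+00 | 0.8000 | 0.2000 | 0.50 |
| 1/2 | 1.56e-01 | 0.7727 | 0.2273 | 3.20 |
| 1/4 | 1.66e-02 | 0.7571 | 0.2429 | 15.06 |
| 1/8 | 1.98e-03 | 0.7519 | 0.2481 | 63.02 |
| 1/16 | 2.45e-04 | 0.7505 | 0.2495 | 255.00 |

Table 1: Indicators for a degenerate pair of multiplicity four.

**Example 4.5 (smoothness is not enough).** Central paths of smooth convex problems can behave badly [7], and so can the indicators. Let

$$f(x)=\int_1^x \exp\big(-(\tau-1)^{-2}\big)\,\sin^2\frac1{\tau-1}\,d\tau .$$

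This function is $C^\infty$ and strictly increasing. The only solution of (1.1) is $(1,0)$, and it is strictly complementary. The sequence $x^k=1+1/(k\pi)$, $y^k=f(x^k)$ is admissible. Since $f'(x^k)=0$, system (2.1) gives $T(y^k)=1$ and $T(x^k)=\sigma^k$. When $\sigma^k\to0$, the indicators assign the index to $\mathcal N$, although it belongs to $\mathcal B$.

So the componentwise 0–1 separation at strictly complementary pairs, noted in [4], extends to analytic monotone problems but not to all smooth ones.

## 5 Conclusion

For analytic monotone complementarity problems, the full-step Tapia indicators with vanishing centering parameter converge along every sequence satisfying (A1)–(A4), and their limits identify the optimal partition. The value $1/2$ of the linear theory is one member of a larger family. Monotonicity on the orthant allows every rational limit in $[0,1]$. Monotonicity across its boundary allows, besides 0 and 1, only reciprocals of even integers and their complements. In convex programming the nonzero multiplier limits are reciprocals of integers, and for quadratic data they are powers of $1/2$. The exponent $\theta$ in (3.3) comes from the Łojasiewicz inequality, and we have not determined its best value.
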